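# Not every monotone low-degree threshold function has a small monotone approximating formula

Claude

*Autonomous unpublished manuscript*

## Abstract

*Servedio showed that every monotone linear threshold function can be approximated to any constant accuracy, under the uniform distribution, by a monotone formula of polynomial size. We show that this fails for polynomial threshold functions of constant degree. There are an absolute constant $\epsilon_0>0$ and an explicit monotone threshold function of degree 18 on $n$ variables for which every $\epsilon_0$-approximating monotone formula has size $2^{\Omega(\sqrt n)}$. Under the product distribution with bias $1/64$, degree 3 suffices. The proof rests on a new inequality: a small monotone formula accepts the endpoints of $k$ random edges of a good expander essentially at least as often as it accepts $9k/8$ random vertices.*

*We give two applications. First, for every fixed $\epsilon>0$ we construct a monotone threshold function, of degree depending only on $\epsilon$, with which no monotone formula of size $2^{o(\sqrt n)}$ agrees on more than a $\frac12+\epsilon$ fraction of inputs. Second, we prove an inequality between the degree-1 and degree-2 Fourier coefficients of every monotone formula of size $2^{o(\sqrt n)}$.*

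## 1. Introduction

A *polynomial threshold function*, or PTF, of degree $d$ is a function $f\colon\{0,1\}^n\to\{0,1\}$ of the form $f(x)=[p(x)>\theta]$, where $p$ is a real polynomial of degree at most $d$. The case $d=1$ gives the linear threshold functions, or LTFs. Functions of constant degree share many of the good properties of LTFs. They are learnable in polynomial time and are stable under noise [13]. A *monotone formula* is a formula with AND and OR gates and no negations.

Monotone LTFs are well suited to computation without negations. Beimel and Weinreb [3] showed that they have monotone formulas of size $n^{O(\log n)}$. Servedio [23] showed that polynomial size suffices if a constant fraction of errors is allowed. His work on low-weight approximators [24, Corollary 10] sharpened the bound to $n^{5.3}\cdot2^{\tilde O(1/\epsilon^2)}$ for error $\epsilon$.

Call $g$ an *$\epsilon$-approximator* for $f$ if $\Pr[g(x)\ne f(x)]\le\epsilon$, where $x$ is uniform unless another distribution is named. We ask how much of Servedio's theorem depends on linearity.

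**Question:** Fix $d$ and $\epsilon>0$. Does every monotone PTF of degree $d$ have an $\epsilon$-approximator which is a small monotone formula?

There is some reason to expect that it does. A quadratic polynomial which is monotone on the cube is, up to a constant, a nonnegative combination of variables, ANDs and ORs, so the results for LTFs apply to it (Section 4.1).

Moreover, the known lower bounds are of a different kind. Negations can give large savings in the worst case [1, 6, 7, 8, 20], and exponential average-case bounds are known under distributions tailored to the function [5, 9, 10]. Under product distributions, Rossman [22] proved a superpolynomial bound for monotone formulas. His hard function has monotone formulas of quasipolynomial size, and its amplified version for the uniform distribution is noise sensitive.

### 1.1. Our results: low-degree threshold functions which monotone formulas cannot approximate.

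The answer to the question is no. We call a polynomial *monotone* if it is nondecreasing in each variable on $\{0,1\}^n$. Every threshold of such a polynomial is a monotone function. In Section 4 we prove:

**Theorem 1** *There are absolute constants $\epsilon_0,c>0$ such that the following hold for all sufficiently large $n$.*

*(a) There are an explicit monotone polynomial $p$ of degree 18 on $n$ variables, with $O(n)$ monomials and coefficients $\pm1$, and a threshold $\theta$, such that no monotone formula of size at most $2^{c\sqrt n}$ is an $\epsilon_0$-approximator for $[p>\theta]$ under the uniform distribution.*

*(b) The same holds with degree 3 in place of 18 if the input bits are independent and each is 1 with probability $1/64$.*

If negations are allowed, these functions are computed exactly by one majority gate over $O(n)$ gates of constant fan-in, and hence by formulas of polynomial size.

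The idea of the proof is as follows. The cubic polynomial has a variable for each vertex of an expander graph, and it counts both an isolated vertex and an isolated edge as one object. It therefore prefers $9k/8$ random vertices to $k$ random edges. We show in Section 3 that no small monotone formula has this preference. When $k=\Theta(\sqrt n)$, either collection can be planted in a random input while keeping the distribution comparable to the original one.

### 1.2. Applications.

The constant $\epsilon_0$ is very small. Our first application, in Section 5, is that at a larger constant degree monotone formulas do little better than guessing.

**Theorem 2** *For every $\epsilon>0$ there are $d,c>0$ such that the following holds for all sufficiently large $n$. There is a monotone PTF $f$ of degree at most $d$ on $n$ variables such that every monotone formula $C$ of size at most $2^{c\sqrt n}$ satisfies $\Pr[C(x)=f(x)]\le\frac12+\epsilon$ for uniform $x$.*

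We also show that $d$ must grow as $\epsilon\to0$, and we deduce a depth lower bound for networks of threshold gates with nonnegative weights.

The second application, in Section 6, concerns low-degree Fourier coefficients. For a monotone formula of size $2^{o(\sqrt n)}$, the average of the degree-2 coefficients over the edges of an expander cannot be very negative compared with the average degree-1 coefficient.

All of our lower bounds concern formula size, and hence circuit depth. They do not bound the size of monotone circuits of unrestricted depth.

## 2. Preliminaries

We identify a set with its indicator vector. Formulas have fan-in two and may have constants at their leaves. The *size* of a formula is its number of leaves. We write $\partial_vp$ for the value of $p$ with variable $v$ set to 1 minus its value with $v$ set to 0. For a function $F$ on a probability space, $\|F\|^2=\mathbf E[F^2]$.

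We use the Hoeffding decomposition of a function on a product space $\Omega^m$ (see [18, Chapter 8]). This is the orthogonal sum $F=\sum_{I\subseteq[m]}F_I$ in which $F_I$ depends only on the coordinates in $I$ and has mean zero in each of them. We put $F^{=d}=\sum_{|I|=d}F_I$, so that $\sum_{d\ge1}\|F^{=d}\|^2=\mathrm{Var}[F]$.

We also use a consequence of the Efron–Stein inequality. If a function of $N$ independent variables changes by at most $L$ when one variable is changed, then its variance is at most $NL^2$.

The next statement is the standard rectangle partition given by a formula.

**Theorem 3 ([14])** *If $C$ is a monotone formula of size $S$, then $C^{-1}(1)\times C^{-1}(0)$ is a disjoint union of at most $S$ rectangles $\mathcal A\times\mathcal B$. For each rectangle there is a variable which is 1 on all of $\mathcal A$ and 0 on all of $\mathcal B$.*

A *$\lambda$-expander*, for $0\le\lambda<1$, is a simple regular graph whose random walk matrix has second largest eigenvalue at most $\lambda$. The 6-regular Ramanujan graphs have $\lambda\le2\sqrt5/6<3/4$ and unbounded girth, which gives the following.

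**Theorem 4 ([16])** *For every sufficiently large $N$ there is an explicit triangle-free 6-regular $\frac34$-expander with between $N/3$ and $N$ vertices.*

Irrelevant variables do not help an approximator, since they can be fixed by averaging. So it is enough to prove Theorems 1 and 2 for the input lengths that arise from these graphs.

## 3. Random edges dominate random vertices

Our main result in this section is:

**Theorem 5** *Let $(V,E)$ be a $\lambda$-expander, and let $1\le t<k\le m$ be integers such that*

$$\rho:=\frac{1+\lambda}{2}\cdot\frac{m-t}{k-t}\le1.$$

*Let $X\subseteq V$ consist of $m$ independent uniform vertices, and let $Y\subseteq V$ be the union of $k$ independent uniform edges. Then every monotone formula $C$ of size $S$ on $\{0,1\}^V$ satisfies*

$$\Pr[C(X)=1]\le\Pr[C(Y)=1]+2S\sqrt m\,\rho^{t/2}.$$

When $m=k$ the inequality holds for every monotone function, with no error term: choosing a random endpoint of each edge couples the two sets so that $X\subseteq Y$. The theorem says that small formulas behave as though such a coupling existed for $m$ up to nearly $2k/(1+\lambda)$.

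The proof replaces the coupling by a signed kernel. Its coefficients are those of a "random injection" of $m$ pigeons into $k$ holes, as in Nullstellensatz lower bounds for the pigeonhole principle (compare [2]). Testing the rectangles of a formula against a matrix goes back to Razborov [21]. Building such a matrix from a witness of high degree is the approach of Sherstov [25] and of Pitassi and Robere [19]. In our argument the incidence relation of the expander takes the place of their gadgets.

**Proof of Theorem 5:** Write $\mathbf v=(v_1,\dots,v_m)$ and $\mathbf e=(e_1,\dots,e_k)$ for the random vertices and edges. All expectations are over independent $\mathbf v$ and $\mathbf e$. For a vertex $v$ and an edge $e$ let

$$\kappa(v,e)=\frac{|V|}{2}\,[v\in e]-1.$$

Since the graph is regular, $\kappa$ has mean zero in each argument.

A *$d$-matching* is a set $\pi\subseteq[m]\times[k]$ of $d$ pairs, no two of which share a row or a column. For $0\le d\le t$ define

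$$K_d(\mathbf v,\mathbf e)=\frac{1}{k(k-1)\cdots(k-d+1)}\sum_{d\text{-matchings }\pi}\ \prod_{(i,j)\in\pi}\kappa(v_i,e_j),$$

so that $K_0=1$. Let $K_d^{(i)}$ be the same expression with the sum restricted to matchings that avoid row $i$. Our kernel is $K=K_0+\cdots+K_t$.

**Lemma 1** *For all functions $F(\mathbf v)$ and $H(\mathbf e)$ and all $d\le t$,*

$$|\mathbf E[FHK_d]|\le\rho^{d/2}\,\|F^{=d}\|\,\|H^{=d}\|.$$

*The same bound holds with $K_d^{(i)}$ in place of $K_d$.*

**Proof:** Let $N$ be the operator which takes a function $\phi$ on $V$ to the function $e\mapsto\mathbf E_v[\kappa(v,e)\phi(v)]$ on $E$. It annihilates constants. If $\phi$ has mean zero, then $(N\phi)(\{u,v\})=(\phi(u)+\phi(v))/2$. Writing $W$ for the walk matrix, we get

$$\|N\phi\|^2=\tfrac12\left(\|\phi\|^2+\langle\phi,W\phi\rangle\right)\le\tfrac{1+\lambda}{2}\|\phi\|^2.$$

So $N$ has norm at most $\sigma:=\sqrt{(1+\lambda)/2}$, and $N^{\otimes d}$ has norm at most $\sigma^d$.

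Fix a $d$-matching $\pi$ with rows $I$ and columns $J$. The product $\prod_{(i,j)\in\pi}\kappa(v_i,e_j)$ depends only on these coordinates and has mean zero in each of them. Its inner product with $FH$ therefore equals $\langle N^{\otimes d}F_I,H_J\rangle$, with the coordinates paired according to $\pi$. This has magnitude at most $\sigma^d\|F_I\|\|H_J\|$.

Each pair $(I,J)$ arises from $d!$ matchings. By Cauchy–Schwarz,

$$|\mathbf E[FHK_d]|\le\frac{\sigma^d}{\binom kd}\sum_{|I|=d}\|F_I\|\sum_{|J|=d}\|H_J\|\le\sigma^d\sqrt{\frac{\binom md}{\binom kd}}\;\|F^{=d}\|\,\|H^{=d}\|.$$

Since $m\ge k$, we have $\binom md/\binom kd=\prod_{j<d}\frac{m-j}{k-j}\le\left(\frac{m-t}{k-t}\right)^d$, which gives the claimed bound. Each matching was bounded in absolute value, so the bound also holds when some matchings are omitted. ■

The next lemma shows that when some vertex is uncovered, only top-degree terms of $K$ survive.

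**Lemma 2** *If $v_i\notin e_1\cup\cdots\cup e_k$, then $K(\mathbf v,\mathbf e)=K_t^{(i)}(\mathbf v,\mathbf e)$.*

**Proof:** Here $\kappa(v_i,e_j)=-1$ for every $j$. A $d$-matching which uses row $i$ consists of a $(d-1)$-matching which avoids that row, together with one of the $k-d+1$ unused columns. Hence $K_d=K_d^{(i)}-K_{d-1}^{(i)}$ for $1\le d\le t$. Since $K_0=K_0^{(i)}$, the sum defining $K$ telescopes. ■

Now let $F(\mathbf v)=C(X)$ and $H(\mathbf e)=1-C(Y)$, and put $a=\Pr[C(X)=1]$ and $b=\Pr[C(Y)=1]$. We estimate $\mathbf E[FHK]$ in two ways.

First, $K_0$ contributes $a(1-b)$. By Lemma 1 and Cauchy–Schwarz, the remaining terms contribute at most $\sqrt{\mathrm{Var}[F]\mathrm{Var}[H]}$ in magnitude. By the AM–GM inequality,

$$\mathbf E[FHK]\ge a(1-b)-\sqrt{a(1-b)\cdot b(1-a)}\ge\frac{a(1-b)-b(1-a)}{2}=\frac{a-b}{2}.\qquad(1)$$

Second, Theorem 3 expresses $FH$ as a sum of at most $S$ products $F'(\mathbf v)H'(\mathbf e)$ of indicator functions. For each product there is a vertex $u$ such that $u\in X$ whenever $F'=1$, and $u\notin Y$ whenever $H'=1$.

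Split $F'=F'_1+\cdots+F'_m$ according to the first index $i$ with $v_i=u$. Lemma 2 applies everywhere on the support of $F'_iH'$, so Lemma 1 gives

$$|\mathbf E[F'_iH'K]|=|\mathbf E[F'_iH'K_t^{(i)}]|\le\rho^{t/2}\|F'_i\|.$$

The functions $F'_i$ have disjoint supports, so $\sum_i\|F'_i\|\le\sqrt m$. Summing over the rectangles, we obtain

$$\mathbf E[FHK]\le S\sqrt m\,\rho^{t/2}.\qquad(2)$$

Together, (1) and (2) prove the theorem. ■

## 4. Proof of Theorem 1

Let $(V,E)$ be a graph from Theorem 4, and in this section let $n=|V|$. Write $\Gamma(v)$ for the set of neighbors of $v$. For $z\in\{0,1\}^V$ define

$$p(z)=\sum_{v\in V}z_v-\sum_{\{u,v\}\in E}z_uz_v+\sum_{v\in V}\ \sum_{\{u,w\}\subseteq\Gamma(v)}z_uz_vz_w.$$

Thus $p$ counts vertices, minus edges, plus two-edge paths, in the subgraph induced by $z$. It has $19n$ monomials, and $|\partial_vp|=O(1)$.

**Claim 3** *The polynomial $p$ is monotone. If $z$ vanishes on $\Gamma(v)$, then $\partial_vp(z)=1$.*

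**Proof:** Suppose $j$ neighbors of $v$ have value 1. Paths which end at $v$ make a nonnegative contribution to $\partial_vp$, and they contribute nothing if $j=0$. The other monomials contribute $1-j+\binom j2=(j-1)(j-2)/2$, which is nonnegative for every integer $j$. ■

Let $\alpha=1/64$. Give each vertex $v$ its own block of six bits, and for $x\in\{0,1\}^{6n}$ let $z_v(x)$ be the product of the bits in that block. Then $P(x)=p(z(x))$ is a monotone polynomial of degree 18. For uniform $x$, the $z_v$ are independent with mean $\alpha$.

Let $A$ be a large absolute constant, to be fixed in Lemma 4. Let $k$ be the least multiple of 200 which is at least $A\sqrt n$, and put

$$m=\frac{9k}{8},\qquad t=\frac{k}{100},\qquad\theta=\mathbf E[P]+k,\qquad f(x)=[P(x)>\theta].$$

Here $\mathbf E[P]=n(\alpha-3\alpha^2+15\alpha^3)$. With these values, the parameter in Theorem 5 is $\rho=\frac78\cdot\frac{223}{198}<0.99$.

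For $T\subseteq V$, let $x^T$ be obtained from $x$ by setting all bits in the blocks of $T$ to 1. Below, $x$ is uniform, and $X$ and $Y$ are as in Theorem 5 and independent of $x$. We first show that $f$ tells $x^X$ from $x^Y$.

**Lemma 4** *If $A$ is a sufficiently large constant, then for all large $n$ we have $\Pr[f(x^X)=1]\ge0.9$ and $\Pr[f(x^Y)=1]\le0.1$.*

**Proof:** For fixed $T$, the mean $\mathbf E[P(x^T)]$ is the value of the multilinear polynomial $p$ at the point which is 1 on $T$ and $\alpha$ elsewhere.

A vertex lies in 6 edges and in $15+30=45$ two-edge paths. So planting a single vertex raises the mean by

$$g_1=(1-\alpha)(1-6\alpha+45\alpha^2)=\frac{63}{64}\cdot\frac{3757}{4096}.$$

Since there are no triangles, the two endpoints of an edge lie together in one edge and in 10 two-edge paths. So planting a single edge raises the mean by

$$g_2=2g_1-(1-\alpha)^2(1-10\alpha)=\frac{63}{64}\cdot\frac{4112}{4096}.$$

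We have $\frac98g_1>1.01$ and $g_2<0.99$.

Now plant the items (vertices or edges) one at a time. The vertices of any monomial are within distance 2 of one another. An item at distance at least 3 from all earlier items therefore raises the mean by exactly $g_1$ or $g_2$. An item is closer than this with probability $O(k/n)$, and in that case it changes the mean by $O(1)$. Hence

$$\mathbf E[P(x^X)]\ge\theta+0.01k-O(k^2/n),\qquad\mathbf E[P(x^Y)]\le\theta-0.01k+O(k^2/n).$$

For large $n$, each of $P(x^X)$ and $P(x^Y)$ is a function of at most $2n$ independent choices, namely the blocks and the items. Changing one choice changes the value by $O(1)$. So both variances are $O(n)$, with a constant that does not depend on $A$. Since $k^2/n=O(A^2)$, Chebyshev's inequality bounds each failure probability by $O(1/A^2)$ for large $n$. ■

We fix such an $A$. The next lemma shows that the two planted distributions do not put much weight on any small set.

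**Lemma 5** *There is an absolute constant $Q$ such that, for all large $n$ and every $\mathcal E\subseteq\{0,1\}^{6n}$, both $\Pr[x^X\in\mathcal E]$ and $\Pr[x^Y\in\mathcal E]$ are at most $\sqrt{Q\Pr[x\in\mathcal E]}$.*

**Proof:** For fixed $T$, the density of $x^T$ with respect to the uniform distribution is $\chi_T=\prod_{v\in T}(z_v/\alpha)$. These functions satisfy $\mathbf E[\chi_T\chi_{T'}]=\alpha^{-|T\cap T'|}$.

Let $T$ and $T'$ be independent copies of $X$, or independent copies of $Y$. The density $L=\mathbf E_T[\chi_T]$ then has $\|L\|^2=\mathbf E[\alpha^{-|T\cap T'|}]$.

Fix $T'$, which has at most $2k$ vertices. The set $T$ is made of at most $m$ independent items. Each meets $T'$ with probability at most $4k/n$ and contributes at most two vertices to the intersection. Therefore

$$\|L\|^2\le\left(1+\frac{4k}{\alpha^2n}\right)^m\le\exp\left(\frac{4km}{\alpha^2n}\right)\le\exp(2^{15}A^2)=:Q$$

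for large $n$. The lemma follows by Cauchy–Schwarz. ■

Let $\epsilon_0=1/(100Q)$, and suppose that a monotone formula $C$ of size $S$ is an $\epsilon_0$-approximator for $f$. We apply Lemma 5 to the set where $C\ne f$ and combine the result with Lemma 4. This gives

$$\Pr[C(x^X)=1]\ge0.8\qquad\text{and}\qquad\Pr[C(x^Y)=1]\le0.2.$$

For each fixed $x$, the map $T\mapsto C(x^T)$ is a monotone formula of size at most $S$ on $\{0,1\}^V$. Indeed, a leaf from the block of $v$ becomes either the constant 1 or the variable $[v\in T]$. Applying Theorem 5 and averaging over $x$, we get

$$0.6\le2S\sqrt m\cdot0.99^{k/200}.$$

Hence $S\ge2^{\Omega(\sqrt n)}$, which proves part (a).

For part (b) we take the function $[p(z)>\theta]$. Given an $\epsilon_0$-approximator for it under the $\alpha$-biased distribution, replace each variable $z_v$ by the AND of its block. The result is an $\epsilon_0$-approximator for $f$ of at most six times the size. This proves Theorem 1. ■

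### 4.1. Discussion and the case of degree two.

Among thresholds of monotone polynomials, the degree in Theorem 1(b) is the least possible. Let $q=c_0+\sum c_ix_i+\sum c_{ij}x_ix_j$ be monotone. Whenever $c_{ij}<0$, substitute $x_ix_j=x_i+x_j-(x_i\vee x_j)$. Every AND and OR now has a nonnegative coefficient, and the coefficient of $x_i$ becomes

$$c_i+\sum_j\min(c_{ij},0)=\min_x\partial_iq(x)\ge0.$$

So $[q>\theta]$ is a monotone LTF of $O(n^2)$ variables, ANDs and ORs. By [3], it has an exact monotone formula of size $n^{O(\log n)}$.

The sets $X$ and $Y$ resemble the matchings and vertex covers of Raz and Wigderson [20]. The pattern of overlapping pairs also resembles Kuperberg's monotone language with no positive first-order definition [15].

The difference from [20] is that the two counts here differ by a constant *factor*. This is what produces a constant error, because the difference has to be as large as the $\Theta(\sqrt n)$ fluctuations of $P$. It also means that about a ninth of the vertices of $X$, or more, lie outside $Y$ whenever $X$ is an independent set of size about $m$. A randomized protocol can find such a vertex by sampling. So reductions from set disjointness, as used in [10, 20], would not give our bound for these inputs.

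## 5. Application to weak approximation and to networks with nonnegative weights

Theorem 2 follows from Theorem 1 by hardness amplification in the style of Impagliazzo [12] and O'Donnell [17], which Rossman [22] also used for monotone formulas. Because $\epsilon_0$ is a constant, we need to combine only a constant number of copies of $f$. The combination can then be approximated by a single monotone PTF of constant degree. The proof is in Appendix A.

One consequence is that negative weights are needed even for weak approximation of these monotone functions by shallow networks.

**Corollary 6** *Fix $\epsilon>0$ and let $f$ be as in Theorem 2. Consider a depth-$D$ circuit of linear threshold gates with nonnegative real weights, having $s$ gates and inputs in total. If it agrees with $f$ on more than a $\frac12+\epsilon$ fraction of inputs, then $D\log^2s=\Omega(\sqrt n)$.*

*In particular, if $q$ has nonnegative coefficients and a threshold of $q$ achieves this agreement, then $q$ has degree $\Omega(n^{1/4}/\log n)$.*

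**Proof:** By [3], a threshold gate with at most $s$ inputs and nonnegative weights has a monotone circuit of fan-in two and depth $O(\log^2s)$. So the whole circuit has a monotone formula of size $2^{O(D\log^2s)}$, and Theorem 2 applies. A threshold of a degree-$r$ polynomial with nonnegative coefficients is such a circuit, with $D=2$ and $\log s=O(r\log n)$. ■

### 5.1. The degree must depend on $\epsilon$.

No single degree works for every $\epsilon$ in Theorem 2. This is a consequence of known results.

**Claim 7** *For every $d$ there is $\epsilon_d>0$ such that every monotone PTF of degree $d$ agrees with some monotone formula of polynomial size on at least a $\frac12+\epsilon_d$ fraction of inputs.*

**Proof:** We use $\pm1$ values. A PTF $f$ of degree $d$ has Fourier weight at least $e^{-2d}$ on degrees 0 through $d$ ([11]; see [18, Chapter 5]). Benjamini, Kalai and Schramm [4] proved that if the degree-1 weight of a sequence of monotone functions tends to zero, then so does the weight at every fixed positive degree. Hence the part $\ell$ of $f$ of degree at most 1 satisfies $\mathbf E[f\ell]=\|\ell\|^2\ge c_d$ for some $c_d>0$.

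Truncating $\ell$ to $[-R,R]$, with $R=2/c_d$, changes $\mathbf E[f\ell]$ by at most $\|\ell\|^2/R\le c_d/2$. The truncated function equals $R\,\mathbf E_\tau[\mathrm{sgn}(\ell-\tau)]$, where $\tau$ is uniform in $[-R,R]$. So some LTF $\mathrm{sgn}(\ell-\tau)$ has correlation at least $c_d^2/4$ with $f$.

This LTF is monotone, because $f$ is. Approximating it to error $c_d^2/16$ by [24, Corollary 10] proves the claim with $\epsilon_d=c_d^2/16$. ■

## 6. The low-degree Fourier coefficients of small monotone formulas

Let $z\in\{0,1\}^V$ have independent coordinates with mean $\alpha$. For a function $C$ and a regular graph $(V,E)$, define

$$a_1(C)=(1-\alpha)\,\mathbf E_{v,z}[\partial_vC(z)],\qquad a_2(C)=(1-\alpha)^2\,\mathbf E_{\{u,v\}\in E,\,z}[\partial_u\partial_vC(z)].$$

When $\alpha=1/2$, these are the average of $\hat C(\{v\})$ over vertices and the average of $\hat C(\{u,v\})$ over edges, in the basis of products of the functions $2z_v-1$. Every monotone function satisfies $a_2\ge-a_1$. Small monotone formulas satisfy a stronger inequality.

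**Theorem 6** *Fix $\alpha\in(0,1)$, $\lambda\in[0,1)$ and $\eta>0$. There is $c>0$ such that the following holds for all sufficiently large $n$. For every $\lambda$-expander on $n$ vertices and every monotone formula $C$ of size at most $2^{c\sqrt n}$,*

$$a_2(C)\ge-\frac{2\lambda}{1+\lambda}\,a_1(C)-\frac{\eta}{\sqrt n}.$$

For comparison, the monotone polynomial $p$ of Section 4 has $a_2/a_1=-3402/3757<-0.9$, while $2\lambda/(1+\lambda)=6/7$ there.

**Proof:** Let $\Phi_V(j)$ be the probability that $C$ accepts after $j$ independent uniform vertices are added to $z$. Define $\Phi_E(j)$ in the same way for edges. The two sequences have the same value $\Phi(0)$ at zero, and their first increments are $a_1$ and $2a_1+a_2$ respectively.

We claim that both have second differences $O(1/n)$, with a constant depending only on $\alpha$. Let $\chi_T=\prod_{v\in T}(z_v/\alpha)$. For independent items $e,e'$ of the relevant kind, put $L_1=\mathbf E_e[\chi_e]$ and $L_2=\mathbf E_{e,e'}[\chi_{e\cup e'}]$.

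Two items intersect with probability at most $4/n$. So $L_2=L_1^2+O(1/n)$ pointwise, and $\|L_1-1\|^2=O(1/n)$. Conditioned on the union $T$ of the first $j$ items, the second difference is

$$\mathbf E_z[C(z\cup T)(L_2-2L_1+1)]=\mathbf E_z[C(z\cup T)(L_1-1)^2]+O(1/n)=O(1/n).$$

This proves the claim. Taking the items to be vertices also gives $0\le a_1=\mathbf E[C\cdot(L_1-1)]=O(1/\sqrt n)$.

Choose constants $\beta\in(1,\frac2{1+\lambda})$ and $\tau>0$, and let $k=\lceil\tau\sqrt n\rceil$ and $m=\lfloor\beta k\rfloor$. If $t$ is a sufficiently small constant fraction of $k$, then $\rho$ is bounded away from 1. So for small enough $c$, Theorem 5 applied for each fixed $z$ gives $\Phi_V(m)\le\Phi_E(k)+o(1)$. By the claim,

$$ma_1\le k(2a_1+a_2)+O(k^2/n)+o(1).$$

Dividing by $k$ yields $a_2\ge-(2-\beta)a_1-(O(\tau)+o(1))/\sqrt n$. Since $a_1=O(1/\sqrt n)$, the theorem follows on taking $\tau$ small and $\beta$ close to $2/(1+\lambda)$. ■

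## 7. Conclusion

Small monotone approximating formulas exist for all monotone LTFs, but not for all monotone PTFs of constant degree, even those with unit coefficients. Two questions seem most natural.

The first is the degree at which this change occurs. Under the uniform distribution, our results place it between 2 and 18. The argument of Section 4.1 does not settle degree 2, because a quadratic polynomial can have a monotone threshold without being monotone itself.

The second is whether Theorem 5 holds for monotone circuits. Our kernel takes both signs, so the proof needs the rectangles of Theorem 3 to be disjoint, and circuits do not provide such a partition. The rest of the proofs of Theorems 1, 2 and 6 would carry over to circuits without change.

## A. Proof of Theorem 2

Let $f$, $P$, $\theta$ and $n=|V|$ be as in Section 4, and assume $\epsilon<1$. By Theorem 1, every monotone formula of size at most $S_0=2^{\Omega(\sqrt n)}$ errs on more than an $\epsilon_0$ fraction of the inputs of $f$. In this appendix Boolean functions take values $\pm1$, with $+1$ for true.

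We first make the function balanced. Let $f^\dagger(x)=-f(\bar x)$, where $\bar x$ is the bitwise complement of $x$. This function is also monotone. For $\omega=(x,x',b)$, with $b$ a single bit, define

$$h(\omega)=\mathsf{Maj}\left(f(x),\,f^\dagger(x'),\,2b-1\right).$$

The identity $\mathsf{Maj}(y_1,y_2,y_3)=(y_1+y_2+y_3-y_1y_2y_3)/2$ shows that $\mathbf E[h]=0$.

With probability $1/2$ over $(x',b)$, the last two arguments of the majority differ, and then $h=f(x)$. So every monotone formula of size at most $S_0$ errs on more than a $2\delta$ fraction of the inputs of $h$, where $\delta=\epsilon_0/4$.

The next lemma is the hard-core lemma of [12]. We include the minimax proof to make clear that it introduces no negations.

**Lemma 8** *For every $\gamma>0$ there are a constant $B=B(\gamma)$ and a function $w(\omega)\in[0,1]$ with $\mathbf E[w]\ge\delta$ such that $\mathbf E[whC]\le\gamma$ for every monotone formula $C$ of size at most $S_0/B$.*

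**Proof:** Let $r$ be an odd integer with $e^{-r\gamma^2/2}\le\delta$, and let $B=r2^r$. Suppose that no such $w$ exists. By the minimax theorem, there is a distribution on monotone formulas of size at most $S_0/B$ whose average $\bar C$ satisfies $\mathbf E[wh\bar C]>\gamma$ for every $[0,1]$-valued $w$ with $\mathbf E[w]\ge\delta$.

The set where $h\bar C\le\gamma$ has measure less than $\delta$, since otherwise its indicator would violate this inequality. At any point outside that set, the majority of $r$ independent samples from the distribution is wrong with probability at most $\delta$, by Hoeffding's bound.

So some such majority errs on less than a $2\delta$ fraction of inputs. It has a monotone formula of size at most $S_0$, which is a contradiction. ■

Let $g$ be the recursive majority of three of depth $j$, on $M=3^j$ variables. We identify $g$ with its multilinear extension, and we put $\mathrm{Stab}_s(g)=\sum_I\hat g(I)^2s^{|I|}$. This is the $j$-th iterate of the map $s\mapsto(3s+s^3)/4$, so it tends to zero as $j\to\infty$ for each $s\in[0,1)$.

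Fix $j$ so that $\mathrm{Stab}_{1-\delta}(g)\le\epsilon^2/8$. Let $\gamma=2^{-M}\epsilon^2/8$, and take $B$ and $w$ from Lemma 8. For independent blocks $\omega_1,\dots,\omega_M$, let $h_i=h(\omega_i)$ and $G=g(h_1,\dots,h_M)$.

**Lemma 9** *For large $n$, every monotone formula $C$ of size at most $S_0/B$ satisfies $\mathbf E[CG]\le\epsilon$.*

**Proof:** Let $u_i=(1-w(\omega_i))h_i$, and replace the arguments $h_i$ of $g$ by $u_i$ one at a time. The $i$-th replacement decreases $\mathbf E[Cg]$ by

$$\mathbf E[D_i\cdot C\cdot w(\omega_i)h_i],$$

where $D_i$ is the $i$-th partial derivative of $g$ at the current arguments. Now $D_i$ does not depend on $\omega_i$, and it lies in $[0,1]$ because $g$ is monotone. Fixing the other blocks and applying Lemma 8 bounds the decrease by $\gamma$. Hence

$$\mathbf E[CG]\le M\gamma+\|g(u_1,\dots,u_M)\|.$$

The $u_i$ are independent, with a common mean $\nu$ and a common second moment $s$. Lemma 8, applied to the two constant formulas, gives $|\nu|=|\mathbf E[wh]|\le\gamma$. Also $s=\mathbf E[(1-w)^2]\le1-\delta$. Therefore

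$$\|g(u)\|^2=\sum_{I,J}\hat g(I)\hat g(J)\,s^{|I\cap J|}\nu^{|I\triangle J|}\le\mathrm{Stab}_{1-\delta}(g)+2^M\gamma\le\frac{\epsilon^2}{4}.$$

Since $M\gamma\le\epsilon/2$, the lemma follows. ■

So every such formula agrees with $G$ on at most a $\frac12+\frac\epsilon2$ fraction of inputs. The function $G$ has $M(12n+1)=O(n)$ variables, and $S_0/B=2^{\Omega(\sqrt n)}$. Theorem 2 is therefore a consequence of the following lemma.

**Lemma 10** *For large $n$, the function $G$ has an $\frac\epsilon2$-approximator which is a threshold of a monotone polynomial whose degree is bounded in terms of $\epsilon$ alone.*

## A.1. Proof of Lemma 10.

Let $q(x)=(P(x)-\theta)/\sqrt n$. We first show that $|q|$ is rarely very large or very small. The mean and variance of $q$ are $O(1)$, so $\Pr[|q|>R]=O(1/R^2)$.

For the other direction, choose a set $I$ of $\Omega(n)$ vertices at pairwise distance at least 3, and expose $z_v$ for all $v\notin I$. Let $I'$ be the set of $v\in I$ such that $z$ vanishes on $\Gamma(v)$. These events are independent, and each has probability $(63/64)^6>0.9$. So $|I'|\ge|I|/2$ with probability $1-o(1)$.

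Now expose the variables in $I\setminus I'$ as well. By Claim 3, $p$ is then a constant plus $\sum_{v\in I'}z_v$. When $|I'|\ge|I|/2$, this binomial variable takes each value with probability $O(1/\sqrt n)$. It follows that $\Pr[|q|<a]\le O(a)+o(1)$ for every $a>0$.

We can therefore fix constants $a\in(0,0.8]$ and $R\ge3$, depending only on $\epsilon$, such that for large $n$

$$\Pr\left[\,|q|\notin[a,R]\,\right]\le\frac{\epsilon}{4M}.\qquad(3)$$

For a positive integer $\ell$, let

$$\psi(y)=\int_0^y\left(1-\frac{u^2}{R^2}\right)^{2\ell}du\ \Big/\int_0^R\left(1-\frac{u^2}{R^2}\right)^{2\ell}du.$$

This is an odd polynomial, and it is nondecreasing on the whole real line. For a large enough constant $\ell$, it maps $[a,R]$ into $[0.9,1]$.

The function $G$ is a tree of three-input majority gates, of depth $j+1$, whose leaves have the form $f(x)$, $f^\dagger(x')$ or $2b-1$. We make the following replacements:

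- each leaf $f(x)$ becomes $\psi(q(x))$;
- each leaf $f^\dagger(x')$ becomes $\psi(-q(\bar x'))$;
- each gate $\mathsf{Maj}(y_1,y_2,y_3)$ becomes $\psi(y_1+y_2+y_3)$.

The result is a polynomial $P^*$ of degree at most $18(4\ell+1)^{j+2}$. It is a composition of nondecreasing maps, so it is monotone on the entire cube.

By (3), with probability at least $1-\epsilon/2$ all $2M$ values of $q$ that occur have magnitude in $[a,R]$. In that case every leaf has the correct sign and magnitude in $[0.9,1]$. The sum of three such values has the sign of their majority and magnitude in $[0.8,3]\subseteq[a,R]$. By induction, every gate then has the correct sign and magnitude in $[0.9,1]$.

Thus $\mathrm{sgn}(P^*)=G$ with probability at least $1-\epsilon/2$. This proves Lemma 10 and Theorem 2. ■
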